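# An Asymptotically Sharp Uniqueness Radius for the Matched-Channel LEQG Covariance Steering Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** With matched noise and input channels, the Riccati boundary value problem of linear exponential quadratic Gaussian (LEQG) covariance steering has a locally unique solution branch for small risk parameter $\theta$. This result has been conjectured to extend globally. Let $\Lambda_0^2$ and $\Lambda_1^2$ be the worst deterministic costs of steering from the initial covariance ellipsoid to the origin, and from the origin to the terminal ellipsoid. For every uniformly controllable system, in any dimension, we prove that there is exactly one solution when $|\theta|<2/(\Lambda_0+5\Lambda_1+10)$. Three-state examples show that the constant 2 is optimal as $\Lambda_0\to\infty$ with $\Lambda_1$ bounded. For every uniformly controllable system with fewer inputs than states, suitable covariances produce three solutions and end the branch at arbitrarily small $|\theta|$, which disproves the conjecture. With zero state cost, we identify exactly which systems avoid this behavior.

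## I. Introduction

For $t\in[0,1]$, state $x_t\in\mathbb R^n$ and input $u_t\in\mathbb R^m$, consider

$$dx_t=(A_tx_t+B_tu_t)\,dt+B_t\,dw_t,\qquad C:=\tfrac12\int_0^1\big(x_t^\top Q_tx_t+|u_t|^2\big)dt. \tag{1}$$

*LEQG covariance steering*, introduced by Cherian, Isik and Halder [1], concerns the transfer of $\mathcal N(0,\Sigma_0)$ to $\mathcal N(0,\Sigma_1)$ under the criterion $\theta^{-1}\log\mathbb E\,e^{\theta C}$. Model (1) is their matched-channel case, with the input weight absorbed into $B_t$.

Put $N_t:=B_tB_t^\top$ and $\kappa:=1-\theta$. The controller of [1] is $u_t=-B_t^\top\Pi_tx_t$, where the symmetric matrix $\Pi_t$ solves the boundary value problem (BVP)

$$-\dot\Pi=A^\top\Pi+\Pi A+Q-\kappa\,\Pi N\Pi, \tag{2a}$$

$$\dot\Sigma=(A-N\Pi)\Sigma+\Sigma(A-N\Pi)^\top+N,\qquad \Sigma(0)=\Sigma_0,\quad\Sigma(1)=\Sigma_1. \tag{2b}$$

A solution must exist on all of $[0,1]$. The substitution $H=\Sigma^{-1}-\Pi$ gives the coupled Riccati equations of [1]. By *the Jacobian* we mean the derivative of $\Pi_0\mapsto\Sigma(1)$ with $\theta$ and $\Sigma_0$ fixed. It is singular exactly when the Jacobian studied in [1] is.

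**Assumptions.** All data, including those in our examples, satisfy the following.

- **A1.** $A_t,B_t$ are continuous and uniformly controllable: the controllability Gramian of every nondegenerate subinterval is positive definite.
- **A2.** $Q_t\succeq0$ is continuous.
- **A3.** $\Sigma_0,\Sigma_1\succ0$.

**Related Works.** Chen, Georgiou and Pavon [2, Thm. 1] proved that (2) has exactly one solution at $\theta=0$ under A1–A3. Theorem 1 of [1] continues this solution to an unquantified neighborhood of $\theta=0$, with uniqueness among nearby solutions. Section V of [1] conjectures that the result is global and that the branch extends across every finite interval. Behjoo [3, Sec. V] obtained well-posedness for all $\theta<1$ when $A=0$, $\Sigma_0=I$, and $N,Q$ are constant multiples of $I$, by reduction to scalar equations.

Our uniqueness proof combines a nonsingular Jacobian with compactness, as Liu and Tsiotras [4] do for risk-neutral steering. The pairing in Lemma 2 is a linearized form of the Lasry–Lions monotonicity computation [5].

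The feedback in (2) is Jacobson's LEQG feedback [6] for the terminal weight $\Pi_1$. Thus (2) asks which terminal weights assign a prescribed covariance. As observed in [3, Sec. III], this differs from minimizing the exponential criterion under a hard endpoint constraint. Our results concern (2), and we neither use nor assert optimality for the hard-constrained problem.

**Contributions.** For the BVP (2), we

- give an explicit, dimension-free interval of $\theta$ on which there is exactly one solution (Theorem 1);
- show that its leading constant is optimal for large initial uncertainty (Theorem 2);
- disprove the global conjecture for all systems outside an explicit class, and show that this class is the exact exception when $Q=0$ (Theorems 3 and 4);
- show that the number of solutions has no uniform bound, even for $n=2$ (Theorem 5).

**Notations.** We write $\|\cdot\|$ for the $L^2(0,1)$ norm and for operator norms, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Coordinate vectors are $e_i$. STM stands for state transition matrix.

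## II. Main Results

### A. The Uniqueness Radius

Define the deterministic transfer cost

$$c(x,x'):=\min\Big\{\int_0^1(z^\top Qz+|\nu|^2)\,dt:\ \dot z=Az+B\nu,\ z_0=x,\ z_1=x'\Big\},$$

a positive semidefinite quadratic form in $(x,x')$. With $\mathcal E_i:=\{x:x^\top\Sigma_i^{-1}x\le1\}$, let

$$\Lambda_0^2:=\max_{x\in\mathcal E_0}c(x,0),\qquad \Lambda_1^2:=\max_{x\in\mathcal E_1}c(0,x).$$

**Theorem 1.** *Under A1–A3, the BVP (2) has exactly one solution whenever*

$$|\theta|<\frac{2}{\Lambda_0+5\Lambda_1+10}. \tag{3}$$

*On this interval the Jacobian is nonsingular and the solution depends smoothly on $\theta$.*

**Theorem 2.** *For every $\beta>2$ there is a system with $n=3$, $m=2$ and $A=Q=0$ that has the following property. For every sufficiently small $\theta\ne0$, of either sign, there are covariances with $\Lambda_1\le2$ and $|\theta|\Lambda_0\le\beta$ for which (2) has at least three solutions.*

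Let $\theta_{\rm u}(\lambda_0,\lambda_1)$ be the largest number such that (2) has exactly one solution whenever $|\theta|<\theta_{\rm u}$, $\Lambda_0\le\lambda_0$ and $\Lambda_1\le\lambda_1$, over all systems and dimensions. Theorems 1 and 2 give

$$\lim_{\lambda_0\to\infty}\lambda_0\,\theta_{\rm u}(\lambda_0,\lambda_1)=2\qquad\text{for every fixed }\lambda_1\ge2.$$

### B. Which Systems Lose Uniqueness

For $\theta<1$, let $P^\circ_{t|\theta}\succeq0$ solve the standard Riccati equation

$$-\dot P=A^\top P+PA+\kappa Q-PNP \tag{4}$$

with terminal value $0$. Let $\Phi_{t|\theta}$ be the STM of $A-NP^\circ$ from $t$ to $1$. For $t<1$ put

$$M_{t|\theta}:=\int_t^1\Phi_{s|\theta}N_s\Phi_{s|\theta}^\top\, ds,\qquad K_{t|\theta}:=M_{t|\theta}^{-1}\Phi_{t|\theta}.$$

Feedback preserves controllability, so $M_{t|\theta}\succ0$. These matrices are smooth in $\theta$, and we omit "$|\theta$" when $\theta=0$. Completion of squares gives

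$$c(x,x')=x^\top P_0^\circ x+(x'-\Phi_0x)^\top M_0^{-1}(x'-\Phi_0x).$$

The optimal input for $x'=0$ is $\nu_t=-B_t^\top\Pi^\infty_tz_t$, where $\Pi_t^\infty:=P_t^\circ+\Phi_t^\top M_t^{-1}\Phi_t\succ0$. In particular,

$$\Lambda_0^2=\lambda_{\max}(\Sigma_0\Pi_0^\infty),\qquad\Lambda_1^2=\lambda_{\max}(\Sigma_1M_0^{-1}).$$

Call $(A,B,Q)$ *isotropic* if $N_t\Pi_t^\infty$ is a multiple of $I$ for every $t<1$. No system with $m<n$ is isotropic, because $N_t\Pi^\infty_t$ is then always singular and sometimes nonzero.

**Theorem 3.** *If the system is not isotropic, there is a constant $\beta>1$, depending only on the system, with the following property. For every sufficiently small $\theta\neq0$, of either sign, there are covariances with $\Lambda_1\le\beta$ and $|\theta|\Lambda_0\le\beta$ such that*

1. *the BVP (2) has at least three solutions at $\theta$;*
2. *no continuous family of solutions exists on the closed parameter interval between $0$ and $\beta\theta$.*

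**Theorem 4.** *Let $Q=0$ and let the system be isotropic. Then changes of state coordinates and time reduce it to $A=0$, $N=I$. For all covariances and all $\theta<1$, (2) has exactly one solution, and this solution is continuous in $\theta$.*

Arbitrarily small perturbations of the Brownian system destroy this uniqueness.

**Theorem 5.** *For every integer $k\ge1$ and every $\eta>0$ there is a system with $n=m=2$, $A=Q=0$ and $\sup_t\|N_t-I\|<\eta$ such that, for every sufficiently small $\theta\ne0$, some covariances give at least $2k+1$ solutions of (2).*

## III. Proofs and Auxiliary Results

Lemmas 1 and 2 yield Theorem 1. Lemma 3 leads to a scaling limit, Proposition 1, from which we construct all the examples.

### A. Energy and Jacobian Estimates

Given a solution $\Pi$ of (2a), a *closed-loop path* with disturbance $\omega\in L^2$ is a solution of

$$\dot x=Ax+B(u+\omega),\qquad u=-B^\top\Pi x.$$

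Write $x_0=\Sigma_0^{1/2}\xi$ and $g=(\xi,\omega)\in\mathbb R^n\oplus L^2$. Define operators by $x_t=\mathcal T_tg$ and $u=Ug=U_0\xi+U_1\omega$. Variation of constants gives $\mathcal T_t\mathcal T_t^*=\Sigma(t)$.

**Lemma 1.** *Let $\delta:=1-|\theta|>0$ and let $\Pi$ solve (2a). Every closed-loop path satisfies*

$$\int_0^1x^\top Qx\,dt+(1+\theta)\|u\|^2+2\langle u,\omega\rangle=x_0^\top\Pi_0x_0-x_1^\top\Pi_1x_1\le\frac{c(x_0,x_1)}\delta, \tag{5}$$

$$\delta\|u\|\le2\|\omega\|+\sqrt{c(x_0,x_1)}. \tag{6}$$

*If $\Pi$ solves the BVP, then*

$$\delta\|U_0\|\le\Lambda_0+\Lambda_1,\qquad\delta\|U_1\|\le2+\Lambda_1. \tag{7}$$

*For fixed data, the solutions of the BVP are uniformly bounded for $\theta$ in any compact subset of $(-1,1)$.*

*Proof.* Along any path $\dot z=Az+B\nu$, equation (2a) gives

$$-\frac d{dt}z^\top\Pi z=z^\top Qz-\kappa|B^\top\Pi z|^2-2\nu^\top B^\top\Pi z\le z^\top Qz+\frac{|\nu|^2}{\kappa}. \tag{8}$$

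Integrate along an optimal transfer and use $\delta\le\min(1,\kappa)$:

$$x^\top\Pi_0x-x'^\top\Pi_1x'\le c(x,x')/\delta\qquad\text{for all }x,x'. \tag{9}$$

The equality in (8) with $\nu=u+\omega$, together with (9), gives (5). Hence $(\delta\|u\|)^2-2\delta\|u\|\|\omega\|\le c(x_0,x_1)$, which implies (6).

Now let $\Pi$ solve the BVP. Then $\mathcal T_0$ and $\mathcal T_1$ map the unit ball *onto* $\mathcal E_0$ and $\mathcal E_1$. Since $\sqrt{c(x,x')}\le\sqrt{c(x,0)}+\sqrt{c(0,x')}$, (6) gives (7).

By (9), $x^\top\Pi_0x\le\Lambda_0^2/\delta$ on $\mathcal E_0$ and $x^\top\Pi_1x\ge-\Lambda_1^2/\delta$ on $\mathcal E_1$. By the equality in (5), $x_0^\top\Pi_0x_0-x_1^\top\Pi_1x_1\ge-1/\delta$ whenever $\|g\|\le1$. These inequalities bound $\Pi_0$ and $\Pi_1$ on both sides. Integrating (8) with $\nu=0$ over $[0,t]$ and $[t,1]$ then bounds $\Pi_t$ from below and above. ∎

**Lemma 2.** *The Jacobian at a solution is nonsingular if $|\theta|\big(\tfrac12\|U_0\|+2\|U_1\|\big)<1$.*

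*Proof.* Let $(\Delta,\Sigma')$ be a variation of $(\Pi,\Sigma)$ with $\Sigma'(0)=\Sigma'(1)=0$. It satisfies

$$-\dot\Delta=(A-\kappa N\Pi)^\top\Delta+\Delta(A-\kappa N\Pi),$$

$$\dot\Sigma'=(A-N\Pi)\Sigma'+\Sigma'(A-N\Pi)^\top-N\Delta\Sigma-\Sigma\Delta N.$$

Integrating the derivative of $\operatorname{tr}(\Delta\Sigma')$ gives

$$\int_0^1\operatorname{tr}(\Delta N\Delta\Sigma)\,dt=-\theta\int_0^1\operatorname{tr}(\Delta N\Pi\Sigma')\,dt. \tag{10}$$

Define $V=[V_0,V_1]$ by $(Vg)_t=-B_t^\top\Delta_t\mathcal T_tg$. The left side of (10) is $\|V\|_{\rm HS}^2=\|V_0\|_{\rm HS}^2+\|V_1\|_{\rm HS}^2$.

The variation of the path $\mathcal T_tg$ is $\mathcal T_t(0,Vg)$. For an orthonormal basis $(g_j)$, put $x^j_t=\mathcal T_tg_j$ and $y^j_t=\mathcal T_t(0,Vg_j)$. Then $\Sigma'=\sum_j(x^jy^{j\top}+y^jx^{j\top})$, so

$$\begin{aligned}\int_0^1\operatorname{tr}(\Delta N\Pi\Sigma')\,dt&=\sum_j\big(\langle Ug_j,V_1Vg_j\rangle+\langle U_1Vg_j,Vg_j\rangle\big)\\&=\langle U_0,V_1V_0\rangle_{\rm HS}+\langle U_1,V_1V_1\rangle_{\rm HS}+\langle U_1V,V\rangle_{\rm HS}.\end{aligned}$$

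The first term has modulus at most

$$\|U_0\|\,\|V_1\|_{\rm HS}\|V_0\|_{\rm HS}\le\tfrac12\|U_0\|\,\|V\|^2_{\rm HS}.$$

Each of the other two has modulus at most $\|U_1\|\|V\|_{\rm HS}^2$. The hypothesis and (10) therefore force $V=0$.

Since $\Sigma\succ0$, this means $B^\top\Delta\equiv0$. Then $-\dot\Delta=A^\top\Delta+\Delta A$, and A1 gives $\Delta=0$. ∎

*Proof of Theorem 1.* By (7),

$$\tfrac12\|U_0\|+2\|U_1\|\le\frac{\Lambda_0+5\Lambda_1+8}{2(1-|\theta|)}.$$

So under (3), Lemma 2 applies to *every* solution. Consider the projection $(\theta,\Pi_0)\mapsto\theta$ from the solution set to the interval (3). It is a local diffeomorphism by the implicit function theorem. It is proper by Lemma 1 and the Arzelà–Ascoli theorem. The number of solutions is therefore finite and constant on the interval. At $\theta=0$ it equals one, by [2, Thm. 1]. ∎

### B. A Scaling Limit

**Lemma 3.** *Let $\theta<1$. The solutions of (2a) on $[0,1]$ correspond bijectively to matrices $S\succ0$ through $\kappa\Pi_1=S^{-1}-M_{0|\theta}^{-1}$. Put*

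$$S_t:=\big(S^{-1}+M_{t|\theta}^{-1}-M_{0|\theta}^{-1}\big)^{-1},\qquad\mathcal X\omega:=\int_0^1S_tK_{t|\theta}B_t\omega_t\,dt.$$

*Then $\mathcal X\mathcal X^*=S$, and every closed-loop path satisfies*

$$x_1=SK_{0|\theta}\,x_0+\mathcal X(\omega+\theta u). \tag{11}$$

*Proof.* We suppress $\theta$ within this proof. The matrix $P=\kappa\Pi$ solves (4). Going backward from $t=1$, as long as $I+M_tP_1$ is invertible, differentiation verifies

$$P_t=P_t^\circ+\Phi_t^\top P_1(I+M_tP_1)^{-1}\Phi_t,\qquad X_t=(I+M_tP_1)^{-1}\Phi_t,$$

where $X_t$ is the STM of $A-NP$ from $t$ to $1$. If $P$ exists on $[0,1]$, then $X_t$ is bounded, so invertibility is never lost.

Thus $P$ exists on $[0,1]$ exactly when $M_t^{-1}+P_1$ is nonsingular for all $t<1$. This matrix is nondecreasing in $t$ and positive definite near $t=1$. The condition is therefore $M_0^{-1}+P_1\succ0$.

Next, $X_t=S_tK_t$ and $\dot S_t=-X_tN_tX_t^\top$, with $S_t\to0$ as $t\to1$. Hence $\mathcal X\mathcal X^*=S$. Finally, the closed-loop equation can be written as $\dot x=(A-NP)x+B(\omega+\theta u)$, which gives (11). ∎

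We now take an initial covariance that is large in one direction and a target that is thin in some directions. Fix $1\le d<n$ and let $E=[I_d\ \ 0]^\top\in\mathbb R^{n\times d}$. Fix $a\in\mathbb R^d$, a $d\times d$ matrix $T\succ0$, and $q\ne0$ with $E^\top q=0$. For $\varepsilon>0$ set

$$x^\varepsilon:=K_0^{-1}(q/\varepsilon+Ea),\qquad\Sigma_0:=x^\varepsilon x^{\varepsilon\top}+\varepsilon^2I,\qquad\Sigma_1:=\operatorname{diag}(T,\varepsilon^4I). \tag{12}$$

The path $z_t:=K_t^{-1}q$ is the optimal transfer from $z_0$ to $0$, with input $\nu_t=-B_t^\top\Pi_t^\infty z_t$. As $\varepsilon\to0$,

$$\varepsilon^2\Lambda_0^2\to c(z_0,0),\qquad\Lambda_1^2\to\lambda_{\max}(TE^\top M_0^{-1}E). \tag{13}$$

Define

$$\gamma_t:=E^\top(M_t^{-1}-M_0^{-1})E,\qquad\phi_t:=E^\top K_tB_t\nu_t,\qquad b:=E^\top\,\partial_\theta K_{0|\theta}\big|_{\theta=0}\,z_0,$$

$$L(W):=b+\int_0^1(I+\gamma_tW)^{-1}\phi_t\,dt\qquad(W\succ0). \tag{14}$$

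Note that $L$ is linear in $q$, and that $b=0$ if $Q=0$.

Let $D:=\operatorname{diag}(I_d,\varepsilon^2I)$. For $s\in\mathbb R$ and $Z\succ0$, take the solution of (2a) with $\theta=\varepsilon s$ and $S=DZD$. Propagate $\Sigma_0$ by (2b) and put $\mathcal F_\varepsilon(s,Z):=D^{-1}\Sigma(1)D^{-1}$. By Lemma 3, the BVP is equivalent to $\mathcal F_\varepsilon(s,Z)=\operatorname{diag}(T,I)$.

**Proposition 1.** *The integral in (14) converges absolutely. As $\varepsilon\to0$, locally uniformly in $(s,Z)$,*

$$\mathcal F_\varepsilon(s,Z)\to\mathcal F_0(s,Z):=Z+ZEhh^\top E^\top Z,\qquad h:=a+sL(W),\quad W:=E^\top ZE.$$

*Proof.* It suffices to prove convergence along sequences on which $\varepsilon\to0$ and $(s,Z)$ converges to a point with $Z\succ0$. Put $\mathcal Y:=D^{-1}\mathcal X$, so that $\mathcal Y\mathcal Y^*=Z$. Equation (11) reads

$$D^{-1}x_1=ZDK_{0|\theta}\,x_0+\mathcal Y(\omega+\varepsilon su). \tag{15}$$

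Thus $|x_1|=O(|x_0|+\|\omega\|+\varepsilon\|u\|)$. Insert this into (6) and absorb the last term:

$$\|u\|=O(|x_0|+\|\omega\|). \tag{16}$$

By (15) and (16), the map $\omega\mapsto D^{-1}x_1$ is $\mathcal Y+O(\varepsilon)$ in operator norm. So the noise contributes $Z+O(\varepsilon)$ to $\mathcal F_\varepsilon$. The map $x_0\mapsto D^{-1}x_1$ is bounded, so the summand $\varepsilon^2I$ of $\Sigma_0$ contributes $O(\varepsilon^2)$.

It remains to show that $D^{-1}x_1\to ZEh$ for the path with $x_0=x^\varepsilon$ and $\omega=0$. Taylor expansion gives

$$K_{0|\theta}\,x^\varepsilon=q/\varepsilon+Ea+s\,\partial_\theta K_{0|\theta}\big|_{\theta=0}z_0+O(\varepsilon).$$

Since $Dq=\varepsilon^2q$, the first term of (15) tends to $ZE(a+sb)$. The second term is bounded, by (16). Hence $(\varepsilon x_0,\varepsilon x_1)\to(z_0,0)$.

By (5), the path $(\varepsilon x,\varepsilon u)$ has cost at most $\delta^{-2}c(\varepsilon x_0,\varepsilon x_1)$. Its excess over the optimal cost for the same endpoints therefore tends to zero. By orthogonality at the minimizer, this excess dominates the squared $L^2$ distance from $\varepsilon u$ to the optimal input. That input is linear in the endpoints, so $\varepsilon u\to\nu$ strongly in $L^2$.

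For each $t<1$, the kernel of $\mathcal Y$ satisfies

$$\big(Z^{-1}+D(M_{t|\theta}^{-1}-M_{0|\theta}^{-1})D\big)^{-1}DK_{t|\theta}B_t\ \longrightarrow\ ZE(I+\gamma_tW)^{-1}E^\top K_tB_t.$$

These kernels are bounded in $L^2$, since $\mathcal Y\mathcal Y^*=Z$. So the limit lies in $L^2$, and the convergence also holds weakly in $L^2$. Pairing with $\varepsilon u\to\nu$ gives $\mathcal Y(\varepsilon u)\to ZE(L(W)-b)$, as required. Absolute convergence in (14) follows from the Cauchy–Schwarz inequality, because $ZE$ is injective. ∎

The lower-left block of $\mathcal F_0$ is $Z_{21}(I+hh^\top W)$, and $I+hh^\top W$ is invertible. The solutions of $\mathcal F_0=\operatorname{diag}(T,I)$ are therefore exactly the matrices $Z=\operatorname{diag}(W,I)$ with

$$W+Whh^\top W=T,\qquad h=a+sL(W). \tag{17}$$

If $L$ is $C^1$, the same block structure shows that a nondegenerate root $W$ of (17) gives a nondegenerate root $Z$. By Brouwer's theorem, such a root *persists*: every continuous map sufficiently close to $\mathcal F_0(s,\cdot)$ on a small ball around the root takes the value $\operatorname{diag}(T,I)$ in that ball. Finitely many distinct nondegenerate roots thus give distinct solutions of the BVP for all small $\varepsilon$.

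### C. Loss of Uniqueness

*Proof of Theorem 2.* Write $\sigma=1-t$. For $k\in(0,1)$, take $A=Q=0$ and

$$B_t=\begin{bmatrix}k^{-1/2}\sigma^{(1-k)/(2k)}&0\\0&\alpha\sigma^k\\0&1\end{bmatrix},\qquad\alpha=\frac{(k+1)\sqrt{2k+1}}k.$$

The rows are linearly independent functions on every subinterval, so A1 holds. Choose

$$d=2,\qquad q=-e_3,\qquad a=-e_2,\qquad T=\operatorname{diag}(1,2).$$

Then $\nu=(0,1)^\top$. A Schur complement computation gives

$$E^\top M_t^{-1}E=\Omega^{-1},\qquad\phi_t=\sqrt{2k+1}\,\sigma^k\,\Omega^{-1}e_2,\qquad\Omega:=\operatorname{diag}(\sigma^{1/k},\sigma^{2k+1}).$$

By (13), $\varepsilon\Lambda_0\to1$ and $\Lambda_1\to\sqrt2$. Formula (14) becomes

$$L_k(W)=\sqrt{2k+1}\int_0^1\sigma^k\big(\Omega+(I-\Omega)W\big)^{-1}e_2\,d\sigma.$$

The matrix $\Omega+(I-\Omega)W$ is invertible for every diagonal $0\preceq\Omega\preceq I$. Indeed, a null vector $v$ satisfies $v_i(Wv)_i\le0$ for each $i$, so $v^\top Wv\le0$ and $v=0$. Hence, as $k\to0$, $L_k$ converges locally uniformly to

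$$L_0(W)=\int_0^1v(\sigma)\,d\sigma,\qquad\text{where}\quad(Wv)_1=0,\quad\sigma v_2+(1-\sigma)(Wv)_2=1.$$

Put $r:=W_{22}-W_{12}^2/W_{11}$. The first condition gives $(Wv)_2=rv_2$, and so

$$WL_0(W)=\ell(r)e_2,\qquad\ell(r):=\int_0^1\frac{r\,d\sigma}{\sigma+(1-\sigma)r}=\frac{r\log r}{r-1}.$$

Here $\ell'>0$, $\ell(0+)=0$, $\ell(1)=1$ and $\ell'(1)=1/2$.

With $L=L_0$ we have $Wh=(-W_{12},\mu)^\top$, where $\mu:=s\ell(r)-W_{22}$. So (17) reads

$$W_{11}+W_{12}^2=1,\qquad W_{12}(1-\mu)=0,\qquad W_{22}+\mu^2=2. \tag{18}$$

For $s>2$, let $r\in(0,1)$ solve $\ell(r)=2/s$. Then (18) has the two roots

$$W_{11}=\frac1{2-r},\qquad W_{12}=\pm\sqrt{\frac{1-r}{2-r}},\qquad W_{22}=1,$$

with $\mu=1$. To see that they are nondegenerate, take a null vector of the linearization. The second equation gives $d\mu=0$, and the third gives $dW_{22}=0$. Thus $dr=0$. The first equation then yields $d\big(W_{12}^2/(1-W_{12}^2)\big)=0$, so $dW_{12}=dW_{11}=0$.

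A diagonal matrix $\operatorname{diag}(1,r)$ is a root when $r+(s\ell(r)-r)^2=2$. This holds at $(s,r)=(2,1)$, where the derivative in $r$ equals $1$. A simple root $r$ therefore exists for $s$ slightly above $2$. There $\mu\ne1$, since $\mu=1$ would force $r=1$ and $s=2$. So this third root of (18) is nondegenerate as well.

Fix such an $s\in(2,\beta)$, and then fix $k$ small. By Proposition 1, all three roots persist for all small $\varepsilon$. Taking $\varepsilon=\theta/s$ proves the theorem for $\theta>0$. Replacing $(s,a)$ by $(-s,-a)$ leaves the roots of (17) unchanged and covers $\theta<0$. ∎

**Remark 1.** In this example the first state is decoupled from the other two in the dynamics, the cost $C$ and both covariances. The two solutions with $W_{12}\ne0$ nevertheless couple them. The constant 2 is the location of this symmetry-breaking bifurcation.

*Proof of Theorem 3.* **Step 1: $L$ is nonconstant.** For some $t<1$, the matrix $K_tN_t\Pi_t^\infty K_t^{-1}$ is not a multiple of $I$. Choose $q\neq0$ that is not an eigenvector of it. Rotate the state coordinates so that $e_1\perp q$ and

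$$\phi_t=-e_1^\top K_tN_t\Pi_t^\infty K_t^{-1}q\ne0,$$

and take $d=1$.

The vector $p_t=K_t^\top e_1\neq0$ satisfies $\dot\gamma=|B^\top p|^2$ and $\dot p=-A^\top p+\Pi^\infty Np$. By A1, $B^\top p$ cannot vanish on an interval. So $\tau:=\gamma/(1+\gamma)$ increases strictly from $0$ to $1$. With $\psi:=\phi/(1+\gamma)\in L^1$,

$$L(r)=b+\int_0^1\frac{\psi_t\,dt}{1-(1-r)\tau_t}.$$

Thus $L$ is analytic on $(0,\infty)$, and $rL(r)\to0$ as $r\to0$ by dominated convergence. If $L$ were constant, expansion at $r=1$ would give $\int\tau^j\psi\,dt=0$ for all $j\ge1$. The Stone–Weierstrass theorem would then force $\phi\equiv0$, a contradiction.

**Step 2: the limiting branch turns back.** Let $r(h)\in(0,T]$ be the positive root of $r+r^2h^2=T$, and let $\chi(h):=L(r(h))$. Equation (17) is equivalent to

$$h-a=s\chi(h). \tag{19}$$

Simple roots correspond to simple roots, because the two derivatives differ by the factor $1+2rh^2$. The function $\chi$ is even, analytic and nonconstant. Also $\chi(h)=o(|h|)$ at infinity, since $r(h)|h|\to\sqrt T$.

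We claim that $T$ and $a<h_1<h_2$ can be chosen so that $\chi\ne0$ on $[a,h_2]$ and

$$\frac{h_1-a}{|\chi(h_1)|}>\frac{h_2-a}{|\chi(h_2)|}.$$

There are two cases.

- Suppose $L$ has no zero on some interval $(0,T]$. Since $|\chi|$ is even and nonconstant, there are $h_1<h_2$ with $|\chi(h_1)|<|\chi(h_2)|$. Take $a$ sufficiently negative.
- Otherwise $L$ has consecutive zeros $r_1<r_2$. Choose $r_1<r_*<T<r_2$ with $|L(T)|<|L(r_*)|/2$. Take $h_1=0$ and $h_2=-a=\sqrt{T-r_*}/r_*$.

Changing the sign of $q$ if necessary, we have $\chi>0$ on $[h_0,h_2]$ for some $h_0<a$. Put $\zeta(h):=(h-a)/\chi(h)$ wherever $\chi(h)\neq0$. Choose a regular value $s'\in(\zeta(h_2),\zeta(h_1))$ of $\zeta$, and a number $s''>\max_{[a,h_2]}\zeta$.

The function $h-a-s'\chi(h)$ has signs $-,+,-,+$ at $a,h_1,h_2,+\infty$. It therefore has at least three roots. They are simple, because $s'$ is a regular value and $\chi(a)\ne0$ excludes roots with $\chi(h)=0$. Persistence, with $\varepsilon=\theta/s'$, proves assertion 1 for $\theta>0$.

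**Step 3: the exact branch ends.** Equation (19) has no solution $(h,s)$ in the compact set

$$\mathcal B:=\big(\{h_0\}\times[0,s'']\big)\cup\big(\{h_1\}\times[0,s']\big)\cup\big(\{h_2\}\times[s',s'']\big)\cup\big([h_0,h_2]\times\{s''\}\big).$$

However, every continuous curve $(h(s),s)$, $0\le s\le s''$, with $h(0)=a$ meets $\mathcal B$.

Suppose that continuous families of BVP solutions $Z^\varepsilon(s)$, $0\le s\le s''$, exist along a sequence $\varepsilon\to0$. The roots of (19) for these $s$ are bounded. So there is a compact set $\mathcal K$ of positive definite matrices whose interior contains all the corresponding limiting solutions.

For small $\varepsilon$, $Z^\varepsilon(0)$ lies in the interior of $\mathcal K$, by persistence of the simple root $h=a$ and uniqueness at $\theta=0$. Proposition 1 excludes solutions on $\partial\mathcal K$. Hence the entire family stays in $\mathcal K$.

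The function $h^\varepsilon(s):=a+sL(Z_{11}^\varepsilon(s))$ is continuous and starts at $a$. So $(h^\varepsilon(s_\varepsilon),s_\varepsilon)\in\mathcal B$ for some $s_\varepsilon$. By Proposition 1, a limit point of $(s_\varepsilon,Z^\varepsilon(s_\varepsilon))$ solves the limiting equation. This gives a solution of (19) in $\mathcal B$, a contradiction.

Taking $\beta\ge s''/s'$ large enough and using (13) completes the proof for $\theta>0$. For $\theta<0$, replace $(q,s)$ by $(-q,-s)$. ∎

### D. Isotropic Systems and Their Perturbations

*Proof of Theorem 4.* For $Q=0$, isotropy says that $\dot M_tM_t^{-1}$ is a multiple of $I$. So $M_t=\rho_tM_0$, with $\rho$ strictly decreasing from $1$ to $0$. In the state $M_0^{-1/2}\Phi_tx$ and the time $1-\rho_t$, the system has $A=0$ and $N=I$.

The formula for $P_t$ in Lemma 3 now shows that the STM of $-\Pi$ from $t$ to $1$ is $(tI+(1-t)S^{-1})^{-1/\kappa}$. With $\Psi:=S^{1/\kappa}\succ0$, we obtain

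$$\Sigma(1)=F(\Psi):=\Psi\Sigma_0\Psi+f(\Psi),\qquad f(y):=\int_0^1\big(t+(1-t)y^{-\kappa}\big)^{-2/\kappa}dt.$$

The function $f$ is positive and increasing, and $f(0+)=0$.

Let $\Psi\neq\Psi'$ have orthonormal eigenpairs $(y_i,v_i)$ and $(y_j',v_j')$, and put $J=\Psi-\Psi'$. Using $\Psi'^{-1}-\Psi^{-1}=\Psi^{-1}J\Psi'^{-1}$, we find

$$\begin{aligned}\operatorname{tr}\big[(F(\Psi)-F(\Psi'))(\Psi'^{-1}-\Psi^{-1})\big]&=\operatorname{tr}\big[J\Sigma_0J(\Psi^{-1}+\Psi'^{-1})\big]\\&\quad+\sum_{i,j}(v_i^\top v_j')^2\big(f(y_i)-f(y_j')\big)\Big(\frac1{y_j'}-\frac1{y_i}\Big)>0.\end{aligned}$$

So $F$ is injective. The identity $v_i^\top F(\Psi)v_i=y_i^2v_i^\top\Sigma_0v_i+f(y_i)$ shows that $F$ is a proper map of the positive definite cone to itself. Its image is closed by properness and open by invariance of domain, so $F$ is onto. Invariance of domain applied to $(\theta,\Psi)\mapsto(\theta,F(\Psi))$ gives continuity in $\theta$. ∎

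*Proof of Theorem 5.* Let $y$ be a polynomial in $\sigma=1-t$, and define

$$M_t=\sigma\begin{bmatrix}1+y^2&y\\y&1\end{bmatrix},\qquad N_t=-\dot M_t.$$

After multiplying $y$ by a small positive constant, $N_t$ is as close to $I$ as desired, and we set $B_t=N_t^{1/2}$. With $d=1$ and $q=-e_2$, we get $\gamma=1/\sigma-1$ and $\phi=y'(\sigma)$. Hence

$$L(r)=\int_0^1\frac{\sigma\,y'(\sigma)}{\sigma+(1-\sigma)r}\,d\sigma.$$

Fix $0<r_0<\dots<r_k<1$. The functions $\sigma/(\sigma+(1-\sigma)r_i)$ have distinct poles, so they are linearly independent. By density of polynomials, $y$ can be chosen with $(-1)^iL(r_i)>0$. Then $L$ has $k$ zeros interlacing the $r_i$.

Take $a=0$ and $T=1$, so that (17) becomes $r+s^2r^2L(r)^2-1=0$. The left side is negative near $0$ and at those zeros. For large $|s|$ it is positive at every $r_i$. This gives $2k+1$ roots in $(0,r_k)$. They are simple if $s^2$ is a regular value of $(1-r)/(rL(r))^2$. Fix such an $s$, with the sign of $\theta$, and apply persistence with $\varepsilon=\theta/s$. ∎

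**Remark 2.** The criterion $\theta^{-1}\log\mathbb E\,e^{\theta C}$ is finite for every solution with $\theta<0$. For $\theta>0$, finiteness requires $\theta\|U\|^2\le1$, since $UU^*$ is the covariance operator of the Gaussian input. The multiple solutions constructed above have $\|U\|$ of order $1/|\theta|$, so for $\theta>0$ their criterion is infinite. By Lemma 2, every solution with finite criterion has a nonsingular Jacobian when $0<\theta<4/25$.

## IV. Illustrative Example

Theorem 3 applies to the double integrator with any state cost, including the system simulated in [1]. For $Q=0$ the construction is explicit. Ordering the state as position and velocity, take

$$x^\varepsilon=\begin{bmatrix}10-\frac1{6\varepsilon}\\[2pt]\frac1{2\varepsilon}-20\end{bmatrix},\qquad\Sigma_0=x^\varepsilon x^{\varepsilon\top}+\varepsilon^2I,\qquad\Sigma_1=\operatorname{diag}\big(\varepsilon^4,\tfrac14\big).$$

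This is (12) with the coordinates exchanged: $E=e_2$, $q=e_1$, $a=-20$ and $T=1/4$. We find $\varepsilon\Lambda_0\to1/\sqrt3$, $\Lambda_1\to1$, and

$$L(r)=\int_0^1\frac{2\sigma\,d\sigma}{\sigma+4r(1-\sigma)}.$$

Thus $\chi\ge\chi(0)=1$ and $\chi(\sqrt8)=L(1/8)=4(1-\log2)$. It follows that $\zeta(0)=20$, $\zeta(\sqrt8)<19$, and $\zeta<23$ on $[-20,\sqrt8]$.

Theorem 1 gives exactly one solution for $|\theta|<(2\sqrt3-o(1))\varepsilon$. For almost every $s\in(19,20)$, there are at least three solutions at $\theta=s\varepsilon$ once $\varepsilon$ is small. For small $\varepsilon$, the branch through the risk-neutral solution cannot be continued to $\theta=23\varepsilon$.

## V. Concluding Remarks

The local theorem of [1] strengthens to uniqueness among all solutions on the explicit interval (3). Its leading behavior $2/\Lambda_0$ cannot be improved over all systems, and its order $1/\Lambda_0$ cannot be improved for any non-isotropic system. By Lemma 1, the branch in Theorem 3 does not escape to infinity. What fails is the nonsingularity of the Jacobian, on which the continuation proposed in [1] relies.

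We do not claim that the dependence on $\Lambda_1$ or the constant 10 in (3) is optimal. We also leave open whether two solutions with finite criterion can coexist at small positive $\theta$.
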